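# NON-NORMAL LIMIT DISTRIBUTIONS OF THE INTEGRATED SQUARED ERROR OF A TRIGONOMETRIC SERIES REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integrated squared error of the projection regression estimator (3), taken about the mean of the estimator. The errors are independent and identically distributed, with a finite fourth moment and a nonconstant square. For arbitrary observation points and any number $N\to\infty$ of harmonics, a necessary and sufficient condition for asymptotic normality is given in terms of the spacings. When the points are quantiles of a density with one interior zero of order $\beta$, all subsequential limit distributions are found. Their form changes at $\beta=1/3$, $1/2$ and $1$. For $1/2<\beta<1$ and $N=o(n^{1/(1+\beta)})$ the limit is the Rosenblatt distribution with Hurst index $\beta$. The results are applied to testing a hypothesis on the regression.

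2020 *Mathematics Subject Classification.* 62G08, 62G10, 60F05.

Suppose that we observe

$$Y_j=\mu(x_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$

at known points $-\pi=x_0<x_1<\dots<x_n=\pi$, which may depend on $n$. The errors are independent and have a common law that does not depend on $n$. Throughout the paper

$$E\varepsilon_1=0,\qquad E\varepsilon_1^2=1,\qquad 0<\kappa=\operatorname{Var}\varepsilon_1^2<\infty .\tag{2}$$

Chentsov's projection method [1] leads to the estimator

$$\mu_{nN}(x)=\sum_{j=1}^nY_j\Delta_jK_N(x-x_j),\qquad K_N(u)=\frac{\sin(Mu/2)}{2\pi\sin(u/2)},\tag{3}$$

where $\Delta_j=x_j-x_{j-1}$, $M=2N+1$ and $N=N(n)\to\infty$. With the norm of $L_2(-\pi,\pi)$, put

$$T_n=\|\mu_{nN}-\mu\|^2,\quad V_n=\|\mu_{nN}-E\mu_{nN}\|^2,\quad s_n^2=\operatorname{Var}V_n,\quad Z_n=\frac{V_n-EV_n}{s_n}.$$

Nadaraya [2] considered the points defined by

$$F(x_j)=j/n,\qquad F(x)=\int_{-\pi}^xp(u)\,du,\tag{4}$$

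for a positive, continuously differentiable density $p$. He proved that $V_n$ is asymptotically normal if $N^2\ln N/n\to0$, and that $T_n$ is so under further conditions. Normal limits for related quadratic statistics are obtained in [3], [4]. Design densities with zeros have been studied with regard to rates of estimation [5], [6], and tests under unbounded density ratios are treated in [7]. We know of no result on the limit distribution of $V_n$ or $T_n$ when $p$ vanishes.

The limit variance in [2] is proportional to $\int p^{-2}$. Is finiteness of this integral enough for normality, and what is the limit when the integral diverges? We show that finiteness is enough for $N=O(n^{2/3})$, but not for all $N=o(n)$. We then give the full answer for densities such that, for some $\beta>0$,

$$C^{-1}|x|^\beta\le p(x)\le C|x|^\beta\ \ \text{on }[-\pi,\pi],\qquad \lim_{x\to0}p(x)/|x|^\beta=c.\tag{5}$$

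The largest spacing is then of order $h=\big((1+\beta)/(cn)\big)^{1/(1+\beta)}$, and Theorems 2 and 3 give the following.

| Order of the zero | Limit of $Z_n$ |
|---|---|
| $\beta\le1/3$ | normal for every $N\to\infty$ |
| $1/3<\beta<1/2$ | normal if and only if $N=o(n^{2(1-\beta)/(1+\beta)})$ |
| $\beta=1/2$ | normal if and only if $N=o(n^{2/3}\ln n)$ |
| $1/2<\beta<1$ | never normal; Rosenblatt with index $\beta$ if $Nh\to0$ |
| $\beta=1$ | never normal; standardized $\chi_1^2$ if $Nh\to0$ |
| $\beta>1$ | never normal; subsequential limits are quadratic forms in the errors observed near the zero |

The Rosenblatt law normally arises from long-range dependence [8], [9]. Here the dependence is among the empirical Fourier coefficients $\sum_j\Delta_j\varepsilon_je^{ikx_j}$. As a sequence in $k$ they are stationary in the wide sense, with spectral measure $\sum\Delta_j^2\delta_{x_j}\approx dx/(np(x))$. A zero of $p$ is thus a pole of the spectrum, and the threshold $1/2$ has a known counterpart for Toeplitz forms [10]. Those results concern a fixed spectral density. The thresholds $1/3$ and $1$, and the restrictions on $N$, involve the discreteness of the design.

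The proofs rest on a criterion for normality that is valid for every design (Theorem 1). Its sufficiency part follows from a known theorem on quadratic forms [11]. The converse of that theorem is classical for Gaussian variables, and forms given by adjacency matrices are characterized in [12]. We need a converse for every error law satisfying (2), and obtain it from the left tail of the form.

Below, $C$ denotes positive constants that may depend on $p$, on the error law and on other fixed quantities. The relation $\asymp$ means that the ratio of the two sides lies between two such constants, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables. For a symmetric matrix $A$ with spectral norm $\|A\|_{sp}$ and Frobenius norm $\|A\|_F$, write

$$[A]=\sum_{i,j}A_{ij}(\varepsilon_i\varepsilon_j-\delta_{ij}).$$

Then

$$\operatorname{Cov}([A],[B])=2\operatorname{tr}AB+(\kappa-2)\sum_jA_{jj}B_{jj},\qquad \operatorname{Var}[A]\asymp\|A\|_F^2.\tag{6}$$

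The Gram matrix $Q$ of the functions $\Delta_jK_N(\cdot-x_j)$ has entries $Q_{ij}=\Delta_i\Delta_jK_N(x_i-x_j)$. We have $V_n-EV_n=[Q]$ and $EV_n=\frac M{2\pi}\sum\Delta_j^2$.

Divide $(-\pi,\pi]$ into the cells $I_k=(\pi(k-1)/M,\pi k/M]$, $-M<k\le M$. For a set $J$ of indices denote

$$m_k(J)=\sum_{j\in J,\ x_j\in I_k}\Delta_j^2,\qquad m(J)=\max_km_k(J),\qquad S(J)=\sum_km_k^2(J),$$

$$g_J=\sum_{j\in J}\Delta_j\mathbf 1_{(x_{j-1},x_j]},\qquad\text{so that}\quad\|g_J\|^2=\sum_{j\in J}\Delta_j^3 .$$

We omit $J$ when it contains all indices. The matrix $A^J$ is obtained from $A$ by setting the entries outside $J\times J$ to zero. Finally, $\Phi_N=\frac{2\pi}MK_N^2$ is the Fejér kernel.

**Lemma 1** ([11], Theorem 2.1). *If $\|A_n\|_{sp}/\|A_n\|_F\to0$, then $[A_n]/(\operatorname{Var}[A_n])^{1/2}\xrightarrow{d}\xi$.*

In particular, $\|A_n\|_{sp}\to0$ and $\operatorname{Var}[A_n]\to v\ge0$ imply $[A_n]\xrightarrow{d}\sqrt v\,\xi$.

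**Lemma 2.** *For every design and every nonempty $J$,*

$$\|Q^J\|_{sp}\asymp Nm(J),\qquad\|Q^J\|_F^2\asymp N^2S(J),\tag{7}$$

$$\sum_{i\in J}\sum_{j=1}^nQ_{ij}^2\le CN^2\big(S(J)\,S\big)^{1/2},\tag{8}$$

$$m(J)\le C\max_{j\in J}\Big(\Delta_j^2+\frac{\Delta_j}N\Big),\qquad S(J)\le C\sum_{j\in J}\Big(\Delta_j^4+\frac{\Delta_j^3}N\Big).\tag{9}$$

*If $N\Delta_j\le\eta\le1$ for all $j\in J$, then*

$$\operatorname{Var}[Q^J]=\frac M\pi(\Phi_N*g_J,g_J)+O\big(\eta N\|g_J\|^2\big).\tag{10}$$

*Proof.* If $x,y$ lie in one cell, then $K_N(x-y)\ge M/\pi^2$. This gives the lower bound for $\|Q^J\|_F$. Applying $Q^J$ to the vector $(\Delta_j\mathbf 1\{j\in J,\ x_j\in I_k\})_j$ gives the lower bound for $\|Q^J\|_{sp}$.

Let $|k-l|$ be the distance modulo $2M$. For $x\in I_k$ and $y\in I_l$, the formula for $K_N$ gives

$$|K_N(x-y)|+N^{-1}|K_N'(x-y)|\le\frac{CN}{1+|k-l|}.\tag{11}$$

By the Cauchy–Schwarz inequality it follows that

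$$\sum_{i\in J,\,j\in J'}Q_{ij}^2\le CN^2\sum_{k,l}\frac{m_k(J)m_l(J')}{(1+|k-l|)^2}\le CN^2\big(S(J)S(J')\big)^{1/2}.$$

This proves (8) and the upper bound for $\|Q^J\|_F$.

Since $Q^J$ is a Gram matrix, $\|Q^J\|_{sp}$ is the maximum of $\sum_J\Delta_j^2q^2(x_j)$ over trigonometric polynomials $q$ of degree at most $N$ with $\|q\|=1$. As in Gallagher's proof of the large sieve inequality [13],

$$\sum_k\sup_{I_k}q^2\le\sum_k\Big(\frac M\pi\int_{I_k}q^2+2\int_{I_k}|qq'|\Big)\le\frac M\pi+2N.$$

This completes the proof of (7).

Among the indices $j\in J$ with $x_j\in I_k$, all but the smallest satisfy $(x_{j-1},x_j]\subset I_k$. For these indices $\sum\Delta_j\le\pi/M$, and hence $(\sum\Delta_j^2)^2\le\frac\pi M\sum\Delta_j^3$. This gives (9).

The integral of $g_J$ over $(x_{j-1},x_j]$, $j\in J$, equals $\Delta_j^2$. By (11) and the mean value theorem,

$$\Big|\|Q^J\|_F^2-\iint K_N^2(x-y)g_J(x)g_J(y)\,dx\,dy\Big|\le C\eta N^2S(J).$$

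By (9) the right side is $O(\eta N\|g_J\|^2)$, and so is $\sum_JQ_{jj}^2\le CN^2\sum_J\Delta_j^4$. Now (10) follows from (6). $\square$

**Lemma 3.** *If $A$ is nonnegative definite with eigenvalues $\lambda_k$, then for $u>0$*

$$Ee^{-u[A]}\le2\exp\Big(C\sum_k\min(u\lambda_k,u^2\lambda_k^2)\Big).\tag{12}$$

*Proof.* Let $c_0>0$ be a small constant. Write $2uA=B_0+B$, where $B_0$ is the spectral part with eigenvalues above $c_0$. Since $[B_0]\ge-\operatorname{tr}B_0$, it is enough to prove that $Ee^{-[B]/2}\le2\exp(C\|B\|_F^2)$.

The characteristic function $\phi$ of $\varepsilon_1$ satisfies

$$|\phi(t)|^2=E\cos t(\varepsilon_1-\varepsilon_2)\le1-t^2+C_1t^4.$$

Put $\psi(t)=\chi(t)(t^2-C_1t^4)/2$. Here $\chi$ is smooth and even, takes values in $[0,1]$, equals 1 near the origin, and vanishes where $t^2<C_1t^4$. Then $|\phi|\le e^{-\psi}$, $\psi(t)\ge t^2/2-Ct^4$ and $|\psi''|\le C$.

Let $\gamma$ be a standard Gaussian vector, $\zeta=B^{1/2}\gamma$ and $\Psi(\gamma)=\sum_j\psi(\zeta_j)$. Then

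$$Ee^{-\varepsilon^\top B\varepsilon/2}=E\prod_j\phi(\zeta_j)\le Ee^{-\Psi},\qquad E\Psi\ge\tfrac12\operatorname{tr}B-C\|B\|_F^2.$$

The gradient $\nabla\Psi=B^{1/2}(\psi'(\zeta_j))_j$ is Lipschitz with constant $Cc_0$. The function $\psi'$ is odd and Lipschitz, so the Gaussian covariance identity gives $|E\psi'(\zeta_i)\psi'(\zeta_j)|\le C|B_{ij}|$. Hence $E|\nabla\Psi|^2\le C\|B\|_F^2$.

The Maurey–Pisier inequality ([14], Theorem 2.2) states that $Ee^{-(\Psi-E\Psi)}\le Ee^{\pi^2|\nabla\Psi|^2/8}$. The last expectation is at most

$$e^{\pi^2E|\nabla\Psi|^2/4}\;Ee^{\pi^2(|\nabla\Psi|-E|\nabla\Psi|)^2/4}.$$

By Gaussian concentration for Lipschitz functions, the second factor is at most 2 when $c_0$ is small. Combining these bounds proves the lemma. $\square$

**Theorem 1.** *For arbitrary points $x_j$ and arbitrary $N\to\infty$, we have $Z_n\xrightarrow{d}\xi$ if and only if*

$$\max_km_k^2\Big/\sum_km_k^2\to0.\tag{13}$$

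*Proof.* Put $A=Q/s_n$, so that $Z_n=[A]$ and $\|A\|_F\asymp1$. By (7), condition (13) means that $\|A\|_{sp}\to0$. Sufficiency therefore follows from Lemma 1.

Suppose that $Z_n\xrightarrow{d}\xi$ while (13) fails. Along a subsequence, the decreasingly ordered eigenvalues $\lambda_{nk}$ of $A$ converge to limits $\lambda_k$ with $\lambda_1>0$ and $\sum\lambda_k^2<\infty$. Let $r=r_n\to\infty$ so slowly that $\sum_{k\le r}|\lambda_{nk}-\lambda_k|\to0$. Write $A=A'+A''$, where $A'$ is the spectral part with the $r$ largest eigenvalues.

We have $\|A''\|_{sp}\le Cr^{-1/2}$, $\operatorname{tr}A'=o(r^{1/2})$ and $A'A''=0$. So (6) gives

$$|\operatorname{Cov}([A'],[A''])|\le C\operatorname{tr}A'\cdot\|A''\|_{sp}\to0.$$

Also $\liminf\operatorname{Var}[A']>0$. Along a further subsequence, therefore, $\operatorname{Var}[A'']\to v<1$ and $[A'']\xrightarrow{d}\sqrt v\,\xi$.

Choose $\delta\in(0,1)$ with $(1-\delta)^2>v$, and put $\omega(u)=\sum_k\min(u\lambda_k,u^2\lambda_k^2)$. Apply (12) to $A'$ with $u=t/\delta$ and let $n\to\infty$. For every $t>0$ this gives

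$$P(\xi<-t)\le P\big(\sqrt v\,\xi\le-(1-\delta)t\big)+2\exp\big(-t^2+C\omega(t/\delta)\big).$$

By dominated convergence, $\omega(u)=o(u^2)$ as $u\to\infty$. Both terms on the right are thus $o(P(\xi<-t))$ as $t\to\infty$, which is a contradiction. $\square$

**Corollary.** *Let the points be given by (4), where $p$ is any density with $\int p^{-2}<\infty$, and let $N=O(n^{2/3})$. Then $Z_n\xrightarrow{d}\xi$ and*

$$s_n^2\sim\frac M{\pi n^2}\int_{-\pi}^{\pi}p^{-2}(x)\,dx.$$

*Proof.* Hölder's inequality gives $n^2\Delta_j^3\le\int_{x_{j-1}}^{x_j}p^{-2}$. Hence $\|ng\|\le\|1/p\|$ and $\max\Delta_j\to0$. Absolute continuity of the integral then gives $\max\Delta_j=o(n^{-2/3})$.

The number $1/(ng(x))$ is the mean of $p$ over the interval $(x_{j-1},x_j]$ containing $x$, so $ng\to1/p$ almost everywhere. Together with the bound on the norms, this gives $ng\to1/p$ in $L_2$. The formula for $s_n^2$ now follows from (10) and Fejér's theorem. In particular $S\asymp N^{-1}n^{-2}$.

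Each $m_k$ is the integral of $g$ over an interval of length at most $C/N$. The functions $(ng)^2$ are uniformly integrable, so $m^2=o(N^{-1}n^{-2})$ by the Cauchy–Schwarz inequality. Thus (13) holds. $\square$

From now on we assume (4) and (5). Denote

$$b=\frac\beta{1+\beta},\qquad L=Nh,$$

and note that $nh^{1+\beta}\asymp1$. Let $\vartheta_n$ be the fractional part of $nF(0)$. Renumber the points so that $F(x_j)-F(0)=(j-\vartheta_n)/n$. The index $j$ then takes positive and negative values.

**Lemma 4.** *Uniformly in $j$ and $x$,*

$$\Delta_j\asymp h(1+|j|)^{-b},\qquad g(x)\asymp n^{-1}(|x|+h)^{-\beta}.\tag{14}$$

*Moreover,*

$$cn|x|^\beta g(x)\to1\quad\text{if }x\to0\text{ and }|x|/h\to\infty.\tag{15}$$

*If $\liminf L>0$, then*

$$m\asymp h^2,\qquad S\asymp h^4\Big(\sum_{j=1}^nj^{-4b}+\frac1L\sum_{j=1}^nj^{-3b}\Big).\tag{16}$$

*If $L\to0$, then*

$$m_k\asymp\frac{N^{\beta-1}}{n|k|^{\beta}}\ \ (k\ne0,1),\qquad m_0+m_1\asymp\begin{cases}N^{\beta-1}/n,&\beta<1,\\ n^{-1}\ln(1/L),&\beta=1,\\ h^2,&\beta>1.\end{cases}\tag{17}$$

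*Proof.* By (5), the derivative of $F^{-1}$ at $u$ is of order $|u-F(0)|^{-b}$. Integration gives the first relation in (14). It also gives $|x|+h\asymp h(1+|j|)^{1-b}$ on $(x_{j-1},x_j]$, and hence the second relation. In (15), $1/(ng(x))$ is the mean of $p$ over an interval that contains $x$ and has length $O(h)=o(|x|)$.

Let $\liminf L>0$. The upper bounds in (16) follow from (9). Clearly $m\ge\max\Delta_j^2$ and $S\ge\sum\Delta_j^4$. By (14), all intervals $(x_{j-1},x_j]$ that meet a given cell $I_k$ have lengths of one order $\delta_k$. If the cell contains $n_k\ge1$ points, it is covered by at most $n_k+1$ such intervals, so $n_k\delta_k\ge1/(CN)$. Hence

$$m_k^2\asymp n_k^2\delta_k^4\ge n_k\delta_k^3/(CN).$$

Summing over $k$ gives $S\ge\sum\Delta_j^3/(CN)$, which proves (16).

If $L\to0$, then $m_k$ is the integral of $g$ over an interval whose ends are within $Ch=o(1/N)$ of the ends of $I_k$. So (17) follows from (14). $\square$

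**Theorem 2.** *Under (4) and (5), $Z_n\xrightarrow{d}\xi$ if and only if one of the following holds:*

(a) $\beta\le1/3$;

(b) $1/3<\beta<1/2$ *and* $N=o\big(n^{2(1-\beta)/(1+\beta)}\big)$;

(c) $\beta=1/2$ *and* $N=o(n^{2/3}\ln n)$.

*Proof.* By Theorem 1 we must decide when $S/m^2\to\infty$. Passing to subsequences, we may assume that $L\to0$ or that $\liminf L>0$.

Let $L\to0$. By (17), $S/m^2\asymp\sum_{k\le N}k^{-2\beta}$ for $\beta<1$, and $S/m^2\asymp1$ for $\beta\ge1$. The ratio tends to infinity exactly when $\beta\le1/2$. The restrictions on $N$ in (b) and (c) hold automatically in this case.

Let $\liminf L>0$. By (16), $S/m^2\to\infty$ if $\beta\le1/3$, since then $4b\le1$. In the other cases

$$\frac S{m^2}\asymp\begin{cases}1+n^{2-4b}/N,&1/3<\beta<1/2,\\ 1+n^{2/3}(\ln n)/N,&\beta=1/2,\\ 1,&\beta>1/2.\end{cases}$$

It remains to note that $2-4b=2(1-\beta)/(1+\beta)$. $\square$

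Letting $\beta\uparrow1/2$ in (b) shows that the exponent $2/3$ in the Corollary cannot be increased.

We now describe the non-normal limits. For a centred variable $X$ write $X^*=X/(\operatorname{Var}X)^{1/2}$. The Rosenblatt variable with Hurst index $\beta\in(1/2,1)$ is

$$R_\beta=\Big(\sum_k\lambda_k(\xi_k^2-1)\Big)^*,$$

where the $\lambda_k$ are the eigenvalues of the kernel $|u-v|^{\beta-1}$ on an interval. Its distribution function is continuous and is tabulated in [15].

For $\vartheta\in[0,1]$ and $j\in\mathbb Z$ put

$$t_j=\operatorname{sgn}(j-\vartheta)\,|j-\vartheta|^{1/(1+\beta)},\qquad d_j=t_j-t_{j-1}.$$

Let $\operatorname{sinc}u=(\sin u)/u$, with $\operatorname{sinc}0=1$. For a two-sided sequence of errors define

$$\Lambda_\ell=\sum_{i,j}d_id_j\operatorname{sinc}\big(\ell(t_i-t_j)\big)(\varepsilon_i\varepsilon_j-\delta_{ij})\quad(0\le\ell<\infty),\qquad\Lambda_\infty=\sum_jd_j^2(\varepsilon_j^2-1).$$

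The proof below shows that these series converge in mean square in the cases where they are used. In particular, $\Lambda_0=(\sum d_j\varepsilon_j)^2-\sum d_j^2$.

**Theorem 3.** *Assume (4) and (5). In (c) and (d) assume also that $\vartheta_n\to\vartheta$.*

(a) *If $1/2<\beta<1$ and $L\to0$, then $Z_n\xrightarrow{d}R_\beta$ and*

$$s_n\sim\frac{M^\beta}{cn\,\Gamma(\beta)\cos(\pi\beta/2)\sqrt{2\beta(2\beta-1)}}.\tag{18}$$

(b) *If $\beta=1$ and $L\to0$, then $Z_n\xrightarrow{d}(\xi^2-1)/\sqrt2$.*

(c) *If $\beta>1$ and $L\to\ell=0$, or if $\beta>1/2$ and $L\to\ell\in(0,\infty]$, then $Z_n\xrightarrow{d}\Lambda_\ell^*$.*

(d) *If $1/3<\beta\le1/2$ and $2\pi\sum\Delta_j^3/(Nh^4)\to\tau^2<\infty$, then $Z_n\xrightarrow{d}(\Lambda_\infty+\tau\xi)^*$, with $\xi$ independent of $\Lambda_\infty$.*

By (14), $h^{-4}\sum\Delta_j^3$ has the order of the threshold for $N$ in Theorem 2(b), (c). Every subsequence therefore has a further subsequence covered by Theorem 2 or Theorem 3, so there are no other limits.

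*Proof.* In each case we take a multiple $A$ of $Q$. We show that $[A]$ converges in distribution and that its variance converges to that of the limit. Put $\bar K_N=2\pi K_N/M$.

(a) Put

$$y_j=Nx_j,\qquad w_j=(cnN^{1-\beta})^{1/2}\Delta_j,\qquad A_{ij}=w_iw_j\bar K_N(x_i-x_j).$$

By (14), $\max w_j^2\le CL^{1-\beta}\to0$. Consider the measures $\sum w_j^2\delta_{y_j}$. By (15), the mass of an interval $(y,z]$ at positive distance from zero tends to $\int_y^z|u|^{-\beta}du$. By (14), the mass of $[-y,y]$ is at most $C(y+L)^{1-\beta}$. So these measures converge weakly to $|y|^{-\beta}dy$ on every interval $[-r,r]$.

Fix $r\ge\pi$ and let $J=\{j:|y_j|\le r\}$. By (17),

$$S\le C(N^{\beta-1}/n)^2,\qquad S(J^c)\le Cr^{1-2\beta}(N^{\beta-1}/n)^2.$$

Hence (7) and (8) give, for large $n$ and with $C$ independent of $r$,

$$\|A\|_F\le C,\qquad\|A-A^J\|_F^2\le Cr^{1/2-\beta}.\tag{19}$$

On $[-r,r]^2$ the kernel $\bar K_N((y-z)/N)$ converges uniformly to $\operatorname{sinc}(y-z)$, which in turn is a uniform limit of symmetric polynomials. Changing the kernel by at most $\epsilon$ changes $A^J$ by at most $\epsilon\sum_Jw_j^2$ in the Frobenius norm.

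For a polynomial kernel, the form is a centred quadratic polynomial in finitely many sums $\sum_Jw_jy_j^l\varepsilon_j$. By Lindeberg's theorem these sums converge jointly to $\int_{-r}^ry^l|y|^{-\beta/2}dW(y)$, where $W$ is a Wiener process. It follows that $[A^J]$ converges in distribution to the double Wiener–Itô integral over $[-r,r]^2$ of

$$H(y,z)=|yz|^{-\beta/2}\operatorname{sinc}(y-z).$$

The variances converge as well, since $\|A^J\|_F^2\to\iint_{[-r,r]^2}H^2$ and $\sum_Jw_j^4\to0$.

Now let $r\to\infty$ and use (19). We obtain $H\in L_2(\mathbb R^2)$ and

$$[A]\xrightarrow{d}\sum_k\lambda_k(\xi_k^2-1),\qquad\operatorname{Var}[A]\to2\sum_k\lambda_k^2,$$

where the $\lambda_k$ are the eigenvalues of $H$.

To identify them (cf. [15], Proposition 3.1), define a bounded operator $B:L_2(-1,1)\to L_2(\mathbb R)$ by

$$Bf(y)=|y|^{-\beta/2}\int_{-1}^1e^{iuy}f(u)\,du.$$

Then $H$ is the kernel of $\frac12BB^*$. The Fourier transform of $|y|^{-\beta}$ shows that $B^*B$ has the kernel $c_\beta|u-v|^{\beta-1}$, with $c_\beta=\pi/(\Gamma(\beta)\cos(\pi\beta/2))$. The operators $BB^*$ and $B^*B$ have the same nonzero eigenvalues, so $Z_n\xrightarrow{d}R_\beta$. Furthermore,

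$$2\sum\lambda_k^2=\frac{c_\beta^2}2\int_{-1}^1\int_{-1}^1|u-v|^{2\beta-2}du\,dv=\frac{4^\beta c_\beta^2}{2\beta(2\beta-1)}.$$

Since $Q=MA/(2\pi cnN^{1-\beta})$, this gives (18).

(b) Put $\eta=1/\ln(1/L)$, $J=\{j:|x_j|\le\eta/N\}$ and $v=\sum_J\Delta_j^2$. By (14) and (17),

$$v\asymp n^{-1}\ln(1/L),\qquad S\le Cv^2,\qquad S(J^c)\le Cn^{-2}\ln^2(1/\eta)=o(v^2),$$

and $\max\Delta_j^2\le C/n=o(v)$. For $A=2\pi Q/(Mv)$, inequality (8) gives $\|A-A^J\|_F\to0$. On $J\times J$ we have $\bar K_N(x_i-x_j)\to1$ uniformly. Thus $[A]$ differs by $o(1)$ in mean square from

$$\Big(v^{-1/2}\sum_J\Delta_j\varepsilon_j\Big)^2-1.$$

This variable tends to $\xi^2-1$ by Lindeberg's theorem, and its variance tends to 2 by (6).

(c) Put $A=2\pi Q/(Mh^2)$. By (5), $x_j/h\to t_j$ for every fixed $j$. So each entry of $A$ converges to the corresponding coefficient of $\Lambda_\ell$; for $\ell=\infty$ this uses (11).

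Let $J=\{|j|\le r\}$. If $\ell>0$ and $\beta>1/2$, then $3b>1$, and (9) and (14) give $S(J^c)\le Ch^4r^{1-3b}$. If $\beta>1$, then $2b>1$ and

$$S(J^c)\le\Big(\sum_{J^c}\Delta_j^2\Big)^2\le Ch^4r^{2-4b}.$$

In both cases $S\le Ch^4$. By (8), $\limsup_n\|A-A^J\|_F\to0$ as $r\to\infty$. Hence $A$ converges in the Frobenius norm to the matrix of $\Lambda_\ell$. If the errors for all $n$ are taken from one two-sided sequence, then $[A]\to\Lambda_\ell$ in mean square.

(d) Take the same $A$ as in (c). The assumption means that $L^{-1}\sum_{j\le n}j^{-3b}$ is bounded. Therefore $L\to\infty$, and (16) gives $S\le Ch^4$.

For fixed $i$, every other point is at distance at least $h/C_i$ from $x_i$. By (11) and (16), $\sum_{j\ne i}A_{ij}^2\le C_i'/L\to0$. Let $r\to\infty$ so slowly that $r=o(L)$ and

$$\sum_{|i|\le r}\sum_{j\ne i}A_{ij}^2\to0.$$

Put $\eta=r^{(1-4b)/2}$, which tends to zero. Define

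$$J_0=\{|j|\le r\},\qquad J=\{j:N\Delta_j\le\eta\},\qquad J_1=(J_0\cup J)^c.$$

For large $n$, $J_0$ and $J$ are disjoint by (14). On $J_1$ we have $1/N<\Delta_j/\eta$, so

$$\sum_{J_1}\Big(\Delta_j^4+\frac{\Delta_j^3}N\Big)\le\frac2\eta\sum_{|j|>r}\Delta_j^4\le C\eta h^4.\tag{20}$$

By (8) and (9), the rows and columns with index in $J_1$ are negligible. Thus, with an error tending to zero in mean square,

$$[A]=\sum_{j\in J_0}\frac{\Delta_j^2}{h^2}(\varepsilon_j^2-1)+[A^J]+o(1).$$

The two terms are independent. The first tends to $\Lambda_\infty$ in mean square, by (14) and dominated convergence. By (7) and (9), $\|A^J\|_{sp}\le C/L^2\to0$. In view of Lemma 1, it remains to show that $\operatorname{Var}[A^J]\to\tau^2$.

We have $\|g\|^2\le CNh^4$. By (20), $\|g-g_J\|^2\le Crh^3+C\eta Nh^4=o(Nh^4)$. So (10) gives

$$\operatorname{Var}[A^J]=\frac{4\pi}{Mh^4}(\Phi_N*g,g)+o(1),$$

and it suffices to check that $(\Phi_N*g,g)\sim\|g\|^2$. For $\beta<1/2$ this follows from the convergence $ng\to1/p$ in $L_2$, which was established in the proof of the Corollary without any condition on $N$.

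For $\beta=1/2$, let $f(x)=c^{-1}(|x|+h)^{-1/2}$, extended periodically. Then $\|f\|^2\asymp\ln n$. By (15), $ng/f\to1$ uniformly for $h\ln n\le|x|\le1/\ln n$. By (14), the remaining $x$ contribute $O(\ln\ln n)$ to $\|ng-f\|^2$. Hence $\|ng-f\|=o(\|f\|)$. Further, $|f(x+u)-f(x)|\le Cf(x)|u|/h$ for $|u|\le h$, and the mass of $\Phi_N$ outside $|u|\le h/\sqrt L$ tends to zero. So $\|\Phi_N*f-f\|=o(\|f\|)$, which gives the required relation. $\square$

We turn to the error $T_n$, which includes the bias. Denote

$$X_n=\mu_{nN}-E\mu_{nN},\qquad\tilde f=\sum_jf(x_j)\Delta_jK_N(\cdot-x_j),$$

and let $\Pi_Nf$ be the $N$th partial Fourier sum of $f$. For a trigonometric polynomial $q$ of degree at most $N$,

$$\operatorname{Var}(X_n,q)=\sum\Delta_j^2q^2(x_j)\le\|Q\|_{sp}\|q\|^2.\tag{21}$$

The quantity $(\tilde f-\Pi_Nf,q)$ is the error of a Riemann sum for $fq$, so its modulus is at most $\int g\,|(fq)'|$. Using $\|q'\|\le N\|q\|$, we get for absolutely continuous $f$

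$$\|\tilde f-\Pi_Nf\|\le\min\Big\{\|g\|\big(\|f'\|_\infty+N\|f\|_\infty\big),\ Ch\big(\|f'\|+N\|f\|\big)\Big\}.\tag{22}$$

**Theorem 4.** *Assume (4) and (5), let $Nh\to0$, and let $\mu$ be Lipschitz on $[-\pi,\pi]$. Then $(T_n-ET_n)/s_n-Z_n\to0$ in mean square. In this range, Theorems 2 and 3 therefore hold for $(T_n-ET_n)/s_n$ as well.*

*Proof.* Since $X_n$ is orthogonal to $\mu-\Pi_N\mu$,

$$T_n-ET_n=V_n-EV_n+2(X_n,\tilde\mu-\Pi_N\mu).$$

By (7), (21) and (22), the variance of the last term divided by $s_n^2$ is at most $CNm\|g\|^2/S$. By (14) and (17), this bound is

$$O(L^{1+\beta})\ \ \text{for }\beta<\tfrac12,\qquad O\Big(L^{3/2}\frac{\ln n}{\ln N}\Big)\ \ \text{for }\beta=\tfrac12,\qquad O\Big(\frac{Nh^3}m\Big)=O(L)\ \ \text{for }\beta>\tfrac12.$$

All three tend to zero, since $\ln n\le C(\ln N+\ln(1/L))$. $\square$

Consider now the hypothesis $H_0:\mu=\mu_0$ and, following [2], the critical region

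$$U_n=\|\mu_{nN}-\tilde\mu_0\|^2>\frac M{2\pi}\sum_j\Delta_j^2+z_\alpha s_n.\tag{23}$$

Under $H_0$ we have $U_n=V_n$, so Theorems 2 and 3 determine the correct value of $z_\alpha$. A normal quantile can be seriously wrong. For $p(x)=|x|/\pi^2$ and $N=o(\sqrt n)$, the test of nominal level $0.01$ has limiting size $P(\xi^2>1+2.326\sqrt2)\approx0.038$.

Part (b) of the next theorem shows that, throughout the Rosenblatt range, the correctly calibrated test has the best possible rate against Sobolev alternatives when the errors are normal.

**Theorem 5.** *Assume (4) and (5), and let $Nh\to0$. Suppose that $Z_n$ has a continuous limit distribution function $G$, and that $G(z_\alpha)=1-\alpha$, $0<\alpha<1$.*

(a) *Under the alternatives $\mu=\mu_0+s_n^{1/2}\varphi$, with $\varphi$ Lipschitz, the power of (23) tends to $1-G(z_\alpha-\|\varphi\|^2)$.*

(b) *Let $1/2<\beta<1$, let $\nu\ge1$ be an integer, and let $N\asymp n^{1/(2\nu+\beta)}$. Let $\mathcal H(K)$ consist of the functions $\mu_0+f$, where $f$ is $2\pi$-periodic, $\|f^{(\nu)}\|\le1$ and $\|f\|\ge Kn^{-\nu/(2\nu+\beta)}$. For large $K$ and $n$, the power of (23) is at least $1-C/K^2$ on $\mathcal H(K)$. If the errors are normal, then for small $K$ and large $n$ there is a point of $\mathcal H(K)$ at which the power of every test exceeds its size by at most $CK$.*

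*Proof.* For $\mu=\mu_0+f$ we have $U_n=V_n+2(X_n,\tilde f)+\|\tilde f\|^2$.

(a) By (22), $\tilde\varphi\to\varphi$ in $L_2$. For any fixed trigonometric polynomial $q$ and large $n$, (21) gives

$$\operatorname{Var}(X_n,\tilde\varphi)\le2\|q\|_\infty^2\sum\Delta_j^2+2\|Q\|_{sp}\|\tilde\varphi-q\|^2.$$

Here $\sum\Delta_j^2\le(2MS)^{1/2}\le Cs_n/\sqrt N$ and $\|Q\|_{sp}\le Cs_n$. Since $q$ can be taken arbitrarily close to $\varphi$, this variance is $o(s_n)$. Hence $(U_n-EV_n)/s_n-Z_n\to\|\varphi\|^2$ in probability.

(b) By (18), $s_n\asymp N^{-2\nu}$. For large $K$,

$$\|f-\Pi_Nf\|\le N^{-\nu}\le\|f\|/4,\qquad\|f'\|^2\le N^2\|f\|^2+N^{2-2\nu}\le2N^2\|f\|^2.$$

By (22), $\|\tilde f\|\ge\|f\|/2$ for large $n$, so $\|\tilde f\|^2\ge K^2s_n/C$. The variable $U_n-EV_n$ has mean $\|\tilde f\|^2$, and by (21) its variance is at most $2s_n^2+Cs_n\|\tilde f\|^2$. Chebyshev's inequality gives the first assertion.

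For the second, take $f(x)=Kn^{-\nu/(2\nu+\beta)}N^{1/2}\psi(Nx)$, where $\psi$ is smooth, supported in $[-1,1]$, and has $\int\psi^2=1$. Then $\|f^{(\nu)}\|\le CK$, so $\mu_0+f\in\mathcal H(K)$ for small $K$. The support of $f$ contains at most $CnN^{-1-\beta}$ design points, whence $\sum f^2(x_j)\le CK^2$. The two Gaussian laws of the sample are therefore within $CK$ in total variation. $\square$

**Remark.** The condition $\kappa>0$ cannot be removed from Theorem 1. Let $\varepsilon_j=\pm1$ with equal probabilities, let $x_1=0$, let the other points be equally spaced in $(0,\pi]$, and let $N=o(n)$. Then the ratio in (13) tends to 1. However, $V_n-EV_n$ is dominated by $2\varepsilon_1\sum_{j>1}Q_{1j}\varepsilon_j$, whose variance is of order $N/n$, against $O(N/n^2)$ for the remainder. This term is asymptotically normal by Lindeberg's theorem.
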